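# Sharp Quantitative Criteria for Levitin-Polyak Well-Posedness of Vector Quasivariational Inequalities with Monotone or Pointwise Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Jiang, and Huang proved that a constrained vector quasivariational inequality with continuous data and a nonempty compact solution set is Levitin-Polyak well posed exactly when the Kuratowski measure of its approximate solution sets has limit $\alpha=0$. For two classes of approximately solvable problems, we show that any finite $\alpha$ yields a solution and an estimate $c\delta\le\alpha$ for the limiting error $\delta$ of approximate solutions. For monotone problems with Mosco continuous convex constraints on an infinite dimensional Banach space, such an estimate always holds if and only if the space is reflexive and all operators from it to the criterion space are compact for the order-unit seminorm. The best $c$ is then Bynum's coefficient. For problems on $L^p$ whose data act pointwise, apart from finitely many integrals of subcritical growth, the best $c$ is $2^{1/p}$. This needs no monotonicity, but assumes tightness and, for nonconvex constraint sets, a nonatomic or purely atomic measure. It contains the theorem of Zhang, Jiang, and Huang.

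## 1. Introduction

Equilibrium models in which the choices open to one agent are restricted by the other agents lead to quasivariational inequalities [1]. Models with several cost criteria lead to the vector variational inequalities of Giannessi [2]. When the agents form a continuum (see, e.g., [3]), these problems are infinite dimensional, and even a bounded sequence of approximate solutions may stay away from the solution set.

We work with the problem studied by Zhang, Jiang, and Huang [4]. Let $X$ be a real Banach space, $Z$ a metric space, and $Y$ a locally convex space ordered by a closed convex cone $C\neq Y$. Fix $e\in\operatorname{int}C$. The data are nonempty closed sets $X_1\subseteq X$ and $K\subseteq Z$, a map $F:X_1\to L(X,Y)$, a continuous map $g:X_1\to Z$, and a map $S:X_1\to2^{X_1}$ with nonempty values. The set $X_0=g^{-1}(K)$ is assumed nonempty. The problem is

$$
\text{find }\bar x\in X_0\text{ with }\bar x\in S(\bar x)\text{ and }\langle F(\bar x),y-\bar x\rangle\notin-\operatorname{int}C\quad\forall y\in S(\bar x).\tag{VQVI}
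$$

Its solution set is written $\bar X$.

Well-posedness goes back to Tikhonov [5] and, for sequences that need not be feasible, to Levitin and Polyak (LP in short) [6]. Furi and Vignoli [7] characterized it through the Kuratowski measure of noncompactness $\mu$. Their criterion was carried over to quasivariational inequalities in [8, 9] and to (VQVI) in [4]. Let $\Omega(\epsilon)$ be the set of $\epsilon$-approximate solutions, defined in Section 2, and put

$$
\alpha=\lim_{\epsilon\downarrow0}\mu(\Omega(\epsilon)),\qquad
\delta=\lim_{\epsilon\downarrow0}\ \sup_{x\in\Omega(\epsilon)}d_{\bar X}(x).\tag{1.1}
$$

Theorems 3.7 and 3.9 of [4] say that $\delta=0$ if and only if $\alpha=0$, provided that $F$ is continuous, $S$ is closed and lower semicontinuous, and $\bar X$ is nonempty and compact.

Later work treats further models (see, e.g., [10–12]). In its current form, as in [12, Theorem 7], the criterion assumes only that the approximate solution sets are nonempty. All the versions known to us concern the value $\alpha=0$. Their sufficiency part rests on compactness and gives no information when $\alpha>0$, however small $\alpha$ may be.

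In this paper, the equivalence is replaced by the estimate

$$
\max\{\mu(\bar X),\,c\,\delta\}\le\alpha\le\mu(\bar X)+2\delta .\tag{1.2}
$$

The new part is $c\delta\le\alpha$. The set $\bar X$ is not assumed to be nonempty or compact. We show that no such estimate follows from the hypotheses of [4] alone, and we prove it, with the best $c$, for two classes.

The first class consists of monotone problems with Mosco continuous convex constraints and compact operator values, in reflexive spaces. Here $c$ is Bynum's coefficient $\operatorname{WCS}(X)$ [13]. We also determine all triples $(X,Y,C)$ for which an estimate holds, and we show that in Hilbert space (1.2) is a complete system of inequalities. The sufficiency proof combines Minty's argument with the link between $\operatorname{WCS}(X)$ and measures of noncompactness known from fixed point theory [14].

The second class consists of problems on $L^p(T;E)$ whose data act pointwise except through finitely many integrals. Here $c=2^{1/p}$, without monotonicity, under Assumption 3 and a tightness condition. That condition is automatic if $\alpha=0$, or if $\dim E<\infty$ and $\alpha<\infty$. When $T$ is one point, we recover the two theorems of [4].

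The closest earlier results for the second class concern strong convergence of selections under extremality conditions [15, 16] and well-posedness of nonconvex integral functionals [17]. Our use of Young measures and Lyapunov's theorem follows the theory of Fatou's lemma in several dimensions [18, 19], and the correction step is akin to Samet's theorem that nonatomic vector measures are open maps [20]. What we need in addition is an exact solution near each term of a sequence that may both oscillate and concentrate.

Section 2 contains the definitions. The two classes are treated in Sections 3 and 4.

## 2. Definitions and Preliminaries

We write $d_H$ for the distance to a set $H$, with $d_\emptyset=+\infty$. A set-valued map $M$ is *closed* if its graph is closed. It is *lower semicontinuous* (l.s.c.) if, whenever $x_n\to x$, every $y\in M(x)$ is a limit of points $y_n\in M(x_n)$.

For $H\subseteq X$, $\mu(H)$ is the infimum of the $r>0$ for which $H$ has a finite cover by sets of diameter less than $r$. The Hausdorff measure $\chi(H)$ is defined in the same way with balls of radius $r$. Both are $+\infty$ on unbounded sets. We use their standard properties [14], including the fact that the unit ball of an infinite dimensional space has $\mu=2$.

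Let $C^{*0}$ be the weak\* compact set of all $\lambda\in Y^*$ that are nonnegative on $C$ and satisfy $\lambda(e)=1$. Put

$$
\xi(y)=\max_{\lambda\in C^{*0}}\lambda(y),\qquad\|y\|_e=\max\{\xi(y),\xi(-y)\}.
$$

The function $\xi$ is continuous, sublinear, and monotone. Moreover, $\xi(y+se)=\xi(y)+s$, and $\xi(y)<0$ exactly when $y\in-\operatorname{int}C$ (see [4, 21]). Hence the conditions "$x\in S(x)$ and $\langle F(x),y-x\rangle+\epsilon e\notin-\operatorname{int}C$ for all $y\in S(x)$" can be written as

$$
x\in S(x),\qquad\xi\langle F(x),y-x\rangle\ge-\epsilon\quad\forall y\in S(x).\tag{2.1}
$$

The approximate solution sets of [4] are

$$
\begin{aligned}
\Omega_1(\epsilon)&=\{x\in X_1: d_{X_0}(x)\le\epsilon\text{ and (2.1) holds}\},\\
\Omega_2(\epsilon)&=\{x\in X_1: d_K(g(x))\le\epsilon\text{ and (2.1) holds}\}.
\end{aligned}
$$

**Definition 2.1** (see [4]). A sequence $\{x_n\}$ is a *type I* (resp., *generalized type I*) *LP approximating solution sequence* if $x_n\in\Omega_1(\epsilon_n)$ (resp., $x_n\in\Omega_2(\epsilon_n)$) for some positive $\epsilon_n\to0$. (VQVI) is *LP well posed* of the corresponding type if $\bar X\ne\emptyset$ and each such sequence has a subsequence converging to a point of $\bar X$.

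*Remark 2.2.* (i) The type II sequences of [4] must also admit $y_n\in S(x_n)$ with $\langle F(x_n),y_n-x_n\rangle-\epsilon_ne\in-C$. The choice $y_n=x_n$ always works, so our results cover all four types.

(ii) Let $J$ send $y\in Y$ to the function $\lambda\mapsto\lambda(y)$ in the Banach space of continuous functions on $C^{*0}$, ordered pointwise. Then $\|Jy\|=\|y\|_e$, and replacing $F,e$ by $JF,Je$ does not change (2.1). Thus $Y$ may be taken to be a Banach space.

Throughout, $\Omega$ stands for either $\Omega_1$ or $\Omega_2$, and **we assume that $\Omega(\epsilon)\ne\emptyset$ for all $\epsilon>0$**. The number $\delta$ in (1.1) is the largest value of $\limsup d_{\bar X}(x_n)$ over approximating sequences, and some approximating sequence satisfies $d_{\bar X}(x_n)\to\delta$. For both choices of $\Omega$, if $x_n\in\Omega(\epsilon_n)$, then there are $x_n'\in X_1$ with

$$
\|x_n'-x_n\|\le2\epsilon_n,\qquad d_K(g(x_n'))\le\epsilon_n.\tag{2.2}
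$$

The next proposition collects the elementary facts (compare [4, Proposition 3.1] and [12, Lemma 1]).

**Proposition 2.3.** *(VQVI) is LP well posed if and only if $\bar X$ is nonempty and compact and $\delta=0$. One always has $\mu(\bar X)\le\alpha\le\mu(\bar X)+2\delta$. If $\bar X$ is compact, then $\lim_{\epsilon\downarrow0}\chi(\Omega(\epsilon))\le\delta$.*

*Proof.* The first assertion follows from the description of $\delta$, since every sequence in $\bar X$ is approximating. The others hold because, for $r>\delta$ and small $\epsilon$, the set $\Omega(\epsilon)$ contains $\bar X$ and lies in its $r$-neighborhood. $\square$

**Definition 2.4.** (i) An operator $A\in L(X,Y)$ is *$C$-compact* if $JA$ is compact. For reflexive $X$, this means that $\|Aw_n\|_e\to0$ whenever $w_n\rightharpoonup0$. Every operator is $C$-compact if $\dim Y<\infty$.

(ii) The *weakly convergent sequence coefficient* of an infinite dimensional reflexive space $X$ is

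$$
\operatorname{WCS}(X)=\inf\Big\{\lim_{n\to\infty}\operatorname{diam}\{w_k:k\ge n\}:\ w_n\rightharpoonup0,\ \|w_n\|=1\Big\}.
$$

It lies in $[1,2]$. It equals $\sqrt2$ for Hilbert spaces and $2^{1/p}$ for $\ell^p$, $1<p<\infty$ (see [13, 14]).

For reference, the hypotheses of [4] on the data are as follows.

*Assumption 1.* The map $S$ is closed and l.s.c., and $F$ is continuous on $X_1$.

## 3. Quantitative Criteria and Characterizations for Monotone (VQVI)

In this section, we use the following hypotheses.

*Assumption 2.* (i) $X_1$ is weakly sequentially closed, and $d_K\circ g$ is weakly sequentially l.s.c.

(ii) $S$ has convex values. If $x_n\in S(x_n)$ and $x_n\rightharpoonup x$, then $x\in S(x)$, and every $y\in S(x)$ is a norm limit of points $y_n\in S(x_n)$.

(iii) $F$ is continuous when $L(X,Y)$ has the topology of uniform convergence on bounded sets. There is a weakly sequentially continuous seminorm $q$ on $X$ such that

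$$
\langle F(y)-F(x),y-x\rangle+q(y-x)^2e\in C\quad\forall x,y\in X_1.
$$

Condition (ii) is Mosco continuity along fixed points of $S$. With $q=0$, the last inclusion is the usual $C$-monotonicity.

**Lemma 3.1.** *Let Assumption 2 hold and let the values of $F$ be $C$-compact. Then every weak limit of an approximating sequence belongs to $\bar X$.*

*Proof.* Let $x_n\in\Omega(\epsilon_n)$, $\epsilon_n\to0$, and $x_n\rightharpoonup x$. By (2.2) and (i), $x\in X_0$. By (ii), $x\in S(x)$. Given $y\in S(x)$, choose $y_n\in S(x_n)$ with $y_n\to y$. From (2.1) and (iii),

$$
\xi\langle F(y_n),y_n-x_n\rangle\ge-\epsilon_n-q(y_n-x_n)^2 .
$$

Continuity gives $\|\langle F(y_n)-F(y),y_n-x_n\rangle\|_e\to0$. By $C$-compactness, $\langle F(y),y_n-x_n\rangle\to\langle F(y),y-x\rangle$ for $\|\cdot\|_e$. Hence

$$
\xi\langle F(y),y-x\rangle\ge-q(y-x)^2\quad\forall y\in S(x).
$$

Apply this to $y_s=x+s(y-x)$, $0<s<1$, and divide by $s$. We obtain $\xi\langle F(y_s),y-x\rangle\ge-s\,q(y-x)^2$. Letting $s\to0$ shows that $x\in\bar X$. $\square$

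**Theorem 3.2.** *Let $X$ be reflexive and infinite dimensional, let Assumption 2 hold, and let the values of $F$ be $C$-compact. Then*

$$
\max\{\mu(\bar X),\operatorname{WCS}(X)\,\delta\}\le\alpha\le\mu(\bar X)+2\delta.\tag{3.1}
$$

*In particular, $\alpha<\infty$ implies $\bar X\ne\emptyset$.*

*Proof.* By Proposition 2.3, it remains to prove $\operatorname{WCS}(X)\delta\le\alpha$ when $\alpha<\infty$. Take $r>\alpha$ and an approximating sequence with $d_{\bar X}(x_n)\to\delta$. Some $\Omega(\epsilon)$ is a finite union of sets of diameter less than $r$. After passing to a subsequence, we therefore have

$$
\operatorname{diam}\{x_n\}<r,\qquad x_n\rightharpoonup x,\qquad\|x_n-x\|\to s.
$$

By Lemma 3.1, $x\in\bar X$, so $\delta\le s$. If $s>0$, the unit vectors $(x_n-x)/\|x_n-x\|$ tend weakly to zero, and the diameters of their tails have limit at most $r/s$. Thus $\operatorname{WCS}(X)s\le r$, which also holds if $s=0$. Let $r\downarrow\alpha$. $\square$

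We now show that the constant, reflexivity, and $C$-compactness are all exact. Call (VQVI) a *linear problem* if $F$ is constant, $K=Z$, and $S\equiv X_1=D$ for a nonempty bounded closed convex set $D$. Linear problems satisfy Assumptions 1 and 2, and $\Omega_1=\Omega_2$ for them. For the rest of this section, fix a nonzero $\ell\in X^*$ and put $N=\ker\ell$.

**Lemma 3.3.** *Let $Q_1\supseteq Q_2\supseteq\cdots$ be bounded closed convex subsets of $N$ with $Q=\bigcap_nQ_n\ne\emptyset$. There is a linear problem, with $F$ of rank one, for which*

$$
\bar X=Q,\qquad\alpha=\lim_n\mu(Q_n),\qquad\delta=\lim_n\sup_{x\in Q_n}d_Q(x).
$$

*Proof.* Choose $u$ with $\ell(u)=1$, and put

$$
D=\overline{\operatorname{co}}\bigcup_n(Q_n+u/n),\qquad Fh=\ell(h)e.
$$

Since $\inf_D\ell=0$, we have $\Omega(\epsilon)=\{x\in D:\ell(x)\le\epsilon\}$. This set contains $Q$, and it contains $Q_n+u/n$ for $n\ge1/\epsilon$. On the other hand, for every $k$,

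$$
d_{Q_k}(x)\le(\|u\|+k\operatorname{diam}Q_1)\,\ell(x)\quad\forall x\in D.\tag{3.2}
$$

Indeed, for $x\in Q_n+u/n$ we have $\ell(x)=1/n$. The left side is at most $\|u\|/n$ if $n\ge k$, and at most $\|u\|/n+\operatorname{diam}Q_1$ if $n<k$. The inequality extends to $D$ by convexity and continuity.

By (3.2), $\bar X\subseteq Q$, and $\Omega(\epsilon)$ lies within any prescribed distance of $Q_k$ once $\epsilon$ is small. Together with the inclusions above, this gives the three formulas. $\square$

**Theorem 3.4.** *Let $X$ be an infinite dimensional Banach space.*

(i) *If $X$ is reflexive, then for each $\eta>0$ there is a uniquely solvable linear problem with $F$ of rank one, $\delta=1$, and $\alpha<\operatorname{WCS}(X)+\eta$.*

(ii) *If $X$ is not reflexive, or some operator in $L(X,Y)$ is not $C$-compact, then for each $\eta>0$ there is a uniquely solvable linear problem with $\alpha\le\eta$ and $\delta\ge1/\eta$.*

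*Consequently, there is $c>0$ such that $c\delta\le\alpha$ for all problems on $(X,Y,C)$ satisfying Assumption 2 if and only if $X$ is reflexive and every operator in $L(X,Y)$ is $C$-compact. In that case the largest such $c$ is $\operatorname{WCS}(X)$.*

*Proof.* Fix $u_0$ with $\ell(u_0)=1$. Replacing a weakly null sequence $\{w_n\}$ by $\{w_n-\ell(w_n)u_0\}$ moves it into $N$, and the change tends to zero in norm.

(i) By this observation, there is a weakly null sequence $\{w_n\}\subseteq N$ with $\|w_n\|\to1$ whose tails have diameters tending to a number less than $\operatorname{WCS}(X)+\eta$. The sets $Q_n=\overline{\operatorname{co}}\{w_k:k\ge n\}$ have intersection $\{0\}$. Apply Lemma 3.3.

(ii) A dilation of $D$ multiplies $\alpha$ and $\delta$ by the same factor. It therefore suffices to make $\delta$ arbitrarily large while $\alpha$ stays bounded.

Suppose that $X$ is not reflexive. Then neither is $N$. By James's theorem, some $\ell'\in N^*$ of norm one does not attain its norm. The sets

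$$
P_n=\{y\in N:\|y\|\le1,\ \ell'(y)\ge1-1/n\}
$$

are nonempty and have empty intersection. For $w\in N$, consider the bounded closed convex sets

$$
Q_n=\{s(w+y):0\le s\le1,\ y\in P_n\}.
$$

Suppose that $x\ne0$ and $x=s_n(w+y_n)$ with $y_n\in P_n$ for all $n$. Along a subsequence, $s_n\to s>0$. Then $y_n\to x/s-w\in\bigcap_kP_k$, which is impossible. Thus $\bigcap_nQ_n=\{0\}$. Each $Q_n$ lies within distance $1$ of a segment, so Lemma 3.3 gives $\alpha\le2$ and $\delta\ge\|w\|-1$. Here $\|w\|$ is arbitrary.

Now suppose that $X$ is reflexive and $A\in L(X,Y)$ is not $C$-compact. There is a weakly null sequence $\{w_n\}\subseteq N$ with $\inf_n\|Aw_n\|_e>0$. Multiplying its terms by bounded real factors, we arrange that $\xi(Aw_n)=1-1/n$. Let $R=\sup_n\|w_n\|$ and

$$
W=\Big\{\sum_nt_nw_n:\ t_n\ge0,\ \sum_nt_n\le1\Big\}.
$$

The map $t\mapsto\sum t_nw_n$ is weak\*-to-weak continuous on $\ell^1=c_0^*$, so $W$ is convex and weakly compact. By sublinearity, $\xi(Aw)<1$ for every $w\in W$. Equivalently, $e-Aw\in\operatorname{int}C$.

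For any $u$ with $\ell(u)=1$, define a linear problem by

$$
D=\{s(u+w):0\le s\le1,\ w\in W\},\qquad Fh=\ell(h)e-A(h-\ell(h)u).
$$

Since $F(s(u+w))=s(e-Aw)$, the operator $F$ maps $D\setminus\{0\}$ into $\operatorname{int}C$. Hence $\bar X=\{0\}$. For $x_n=u+w_n$ and $y\in D$,

$$
\xi(Fy-Fx_n)\ge\xi(-Fx_n)=\xi(Aw_n)-1=-1/n.
$$

Thus $x_n\in\Omega(1/n)$ and $\delta\ge\|u\|-R$, whereas $\alpha\le\mu(D)\le2R$. The norm of $u$ can be arbitrarily large.

The last assertion follows from (i), (ii), and Theorem 3.2. $\square$

In Hilbert space, there is no further relation between the three quantities.

**Theorem 3.5.** *Let $X$ be an infinite dimensional Hilbert space, and let $\mu_0,\delta_0,\alpha_0\in[0,\infty)$. Some problem satisfying the hypotheses of Theorem 3.2 has $(\mu(\bar X),\delta,\alpha)=(\mu_0,\delta_0,\alpha_0)$ if and only if*

$$
\max\{\mu_0,\sqrt2\,\delta_0\}\le\alpha_0\le\mu_0+2\delta_0.
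$$

*Proof.* Necessity is Theorem 3.2. For sufficiency, choose an orthonormal family $f_1,f_1',f_2,f_2',\dots$ in $N$. Let $B_n$ be the unit ball of $\overline{\operatorname{span}}\{f_k:k\ge n\}$, and set

$$
Q_n=\overline{\operatorname{co}}\Big(\tfrac{\mu_0}2B_1\cup\tfrac{\alpha_0}2B_n\cup\{\delta_0f_k':k\ge n\}\Big).
$$

The support functions of $Q_n$ converge pointwise to that of $Q=\frac{\mu_0}2B_1$. Hence $\bigcap_nQ_n=Q$, and $\mu(Q)=\mu_0$. Moreover,

$$
\alpha_0\le\mu(Q_n)\le\operatorname{diam}Q_n\le\max\Big\{\alpha_0,\ \sqrt2\,\delta_0,\ \sqrt{\alpha_0^2/4+\delta_0^2}\Big\}=\alpha_0.
$$

Since $d_Q$ is convex, $\sup_{Q_n}d_Q=\max\{(\alpha_0-\mu_0)/2,\delta_0\}=\delta_0$. Apply Lemma 3.3. $\square$

*Example 3.6.* Let $X=\ell^p$, $Y=\mathbb R\times\ell^r$, $C=\{(s,v):s\ge\|v\|\}$, and $e=(1,0)$, where $1<p<\infty$ and $1\le r<\infty$. Then $\|(s,v)\|_e=|s|+\|v\|$. If $r<p$, all operators are $C$-compact by Pitt's theorem, and (1.2) holds under Assumption 2 with best constant $2^{1/p}$. If $r\ge p$, the inclusion of $\ell^p$ in $\ell^r$ is not compact, and no positive constant works.

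## 4. Quantitative Criteria for (VQVI) with Pointwise Data

We now drop monotonicity and weak continuity. A weak limit of approximate solutions need no longer be a solution, so a different argument is required.

Let $(T,\Sigma,m)$ be a complete measure space with $0<m(T)<\infty$, let $(E,|\cdot|)$ be a Banach space, and let $X=L^p(T;E)$ with $1\le p<\infty$. In this section $Y$ is a Banach space (see Remark 2.2). A function of $(t,u)$ is *Carathéodory* if it is measurable in $t$ and continuous in $u$.

Let $\mathcal B$ be the space of simple functions $T\to\mathbb R^k$ with the essential supremum norm. Vectors of $\mathbb R^k$ are identified with constant functions. A set of functions on $T$, or of tuples of such functions, is *decomposable* if it contains $1_Av+1_{T\setminus A}w$ whenever it contains $v,w$ and $A\in\Sigma$. Maps defined pointwise in $t$ have decomposable graphs.

*Assumption 3.* (i) An aggregate $a(x)=\int_T\varphi(t,x(t))\,dm\in\mathbb R^k$ is given, where $\varphi$ is Carathéodory. For every $\eta>0$ there is $c_\eta\in L^1(T)$ such that

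$$
|\varphi(t,u)|\le c_\eta(t)+\eta|u|^p.\tag{4.1}
$$

(ii) $X_1$ is decomposable, and there are maps with decomposable graphs

$$
\hat S:X_1\times\mathcal B\to2^{X_1},\qquad\Phi:X_1\times\mathcal B\times X\to L^1(T;Y),\qquad G:X_1\times\mathcal B\to L^1(T;\mathbb R_+)
$$

such that

$$
S(x)=\hat S(x,a(x)),\quad\langle F(x),h\rangle=\int_T\Phi(x,a(x),h)\,dm,\quad d_K(g(x))=\int_TG(x,a(x))\,dm.
$$

(iii) $\hat S$ is closed and l.s.c., $\Phi$ and $G$ are continuous, and $\Phi$ is linear in $h$.

(iv) The measure $m$ is purely atomic, or $m$ is nonatomic, or $S$ has convex values.

For nonempty $H\subseteq X$, define

$$
\tau(H)=\inf_M\sup_{x\in H}\int_T\min\{1,d_M(x(t))\}\,dm,\qquad
\rho(H)=\inf_{R>0}\sup_{x\in H}\big\|(|x|-R)_+\big\|_{L^p},
$$

where $M$ runs over the nonempty finite subsets of $E$. Both functions vanish on finite sets, and their value on a finite union is the largest of their values on its members. A set $H$ is *tight* if for each $\eta>0$ there is a compact $P\subseteq E$ with $m\{x\notin P\}\le\eta$ for all $x\in H$.

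**Lemma 4.1.** (i) *$\tau(H)\le m(T)^{1-1/p}\chi(H)$ and $\rho(H)\le\chi(H)$. If $H$ is bounded and $\dim E<\infty$, then $\tau(H)=0$.*

(ii) *If $\tau(H)=0$, then $H$ is tight.*

(iii) *$2^{1/p}\rho(H)\le\mu(H)$.*

*Proof.* (i) If $r>\chi(H)$, cover $H$ by finitely many balls of radius $r$ centered at simple functions. Let $M$ be the set of their values, and take $R>\max_{u\in M}|u|$. Both $d_M(x(\cdot))$ and $(|x|-R)_+$ then have $L^p$ norm at most $r$ for $x\in H$. The last assertion follows from Chebyshev's inequality and the total boundedness of balls in $E$.

(ii) For $j\ge1$, choose a finite set $M_j$ for which the supremum defining $\tau(H)$ is at most $\eta4^{-j}$. The set $P=\bigcap_j\{d_{M_j}\le2^{-j}\}$ is compact, and $m\{x\notin P\}\le\sum_j\eta2^{-j}=\eta$.

(iii) It suffices to prove $2^{1/p}\rho(H)\le\operatorname{diam}H$ when $H$ is bounded and $r=\rho(H)>0$. Let $0<\eta<r$. Choose $R$ with $\|(|x|-R)_+\|<r+\eta$ for all $x\in H$. For each $j\ge0$, choose $x_j\in H$ such that $f_j=(|x_j|-R)_+$ satisfies $\|(f_j-j)_+\|>r-\eta$.

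For $B_j=\{f_j>j\}$, we have $m(B_j)\to0$ and

$$
\|1_{B_j}f_j\|>r-\eta,\qquad\|1_{T\setminus B_j}f_j\|\le\kappa:=\big((r+\eta)^p-(r-\eta)^p\big)^{1/p}.
$$

Also, $\|f_0\|>r-\eta$ and $\|1_{B_j}f_0\|\to0$. Integrating separately over $B_j$ and its complement gives

$$
(\operatorname{diam}H)^p\ge\limsup_j\|f_j-f_0\|^p\ge(r-\eta)^p+(r-\eta-\kappa)_+^p.
$$

Let $\eta\to0$. $\square$

We use three classical results. In them, $E_0$ is a separable Banach space and $\psi:T\times E_0\to\mathbb R$ is Carathéodory.

**(A) Young measures** [19, 22]. Every tight sequence of measurable functions $T\to E_0$ has a subsequence $\{x_n\}$ that *generates* a measurable family $\{\nu_t\}$ of Borel probability measures on $E_0$. This means that

$$
\int_T\psi(t,x_n(t))\,dm\to\int_T\int_{E_0}\psi(t,u)\,d\nu_t\,dm
$$

whenever $\{\psi(\cdot,x_n(\cdot))\}$ is uniformly integrable. For arbitrary $\psi\ge0$, the right side is at most the lower limit of the left side. If $w_n-x_n\to0$ in measure, then $\{w_n\}$ generates the same family.

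**(B) Selections** [23, Theorem 2.2]. Let $\Gamma:T\to2^{E_0}$ be measurable with nonempty closed values, and let $t\mapsto d_{\Gamma(t)}(0)$ belong to $L^p$. Then the set $D$ of $L^p$ selections of $\Gamma$ is nonempty. If $\psi(\cdot,z(\cdot))$ is integrable for every $z\in D$, then

$$
\inf_{z\in D}\int_T\psi(t,z(t))\,dm=\int_T\inf_{u\in\Gamma(t)}\psi(t,u)\,dm.
$$

**(C) The theorems of Lyapunov and Uhl** [24, Chapter IX]. Let $\zeta$ be a Bochner integrable function that vanishes on the atoms of $m$. Then $\{\int_A\zeta\,dm:A\in\Sigma\}$ has convex closure. If $\zeta$ takes values in a finite dimensional space and $\theta_1,\dots,\theta_l\ge0$ have sum at most $1$, then there are disjoint $B_i\in\Sigma$ with $\int_{B_i}\zeta\,dm=\theta_i\int_T\zeta\,dm$.

**Lemma 4.2.** *Let Assumption 3 hold, with $m$ nonatomic or $S$ convex valued. If $x$ satisfies (2.1), then there is $\lambda\in C^{*0}$ with $\lambda\langle F(x),y-x\rangle\ge-\epsilon$ for all $y\in S(x)$.*

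*Proof.* Let $V$ be the closure of $\{\langle F(x),y-x\rangle+\epsilon e:y\in S(x)\}$. It is convex if $S(x)$ is convex. In the nonatomic case, take $y,y'\in S(x)$ and $A\in\Sigma$. Then $y_A=1_Ay+1_{T\setminus A}y'\in S(x)$, and

$$
\langle F(x),y_A-x\rangle=\langle F(x),y'-x\rangle+\int_A\Phi(x,a(x),y-y')\,dm.
$$

So $V$ is convex by (C). By (2.1), $V$ misses the open convex cone $-\operatorname{int}C$. Separation gives a nonzero $\lambda\in Y^*$ that is nonnegative on $C$ and on $V$. Divide it by $\lambda(e)>0$. $\square$

The next proposition is the main step.

**Proposition 4.3.** *Let Assumption 3 hold, and let $\{x_n\}$ be a bounded, tight approximating sequence. Along a subsequence, there are $\bar z_n\in\bar X$ with*

$$
\limsup_n\|x_n-\bar z_n\|\le\rho(\{x_n:n\ge1\}).
$$

*Proof.* Subsequences are not relabeled. We may suppose that $x_n\in\Omega(\epsilon_n)$ with $\sum\epsilon_n<\infty$. Take $x_n'$ as in (2.2), and a closed separable subspace $E_0\subseteq E$ containing almost all values of all $x_n$ and $x_n'$.

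There are at most countably many atoms. On each of them, the $x_n$ are constant, and by tightness these constants lie in a compact set. We may therefore suppose that $\{x_n\}$ converges on every atom and generates a family $\{\nu_t\}$. On an atom, $\nu_t$ is the point mass at the limit.

The map $\Gamma(t)=\operatorname{supp}\nu_t$ is measurable, because $\Gamma(t)$ meets an open set $O$ exactly when $\nu_t(O)>0$. By (A), $\iint|u|^p\,d\nu_t\,dm<\infty$. Hence the set $D$ of $L^p$ selections of $\Gamma$ is nonempty. It is decomposable, and its members coincide on the atoms. Put

$$
\bar a=\int_T\int_{E_0}\varphi(t,u)\,d\nu_t\,dm.
$$

By (4.1), $\{\varphi(\cdot,w_n(\cdot))\}$ is uniformly integrable for every bounded sequence $\{w_n\}$ in $L^p(T;E_0)$. For such a sequence, (A) gives

$$
w_n-x_n\to0\text{ in measure}\quad\Longrightarrow\quad a(w_n)\to\bar a.\tag{4.2}
$$

In particular, $a(x_n)\to\bar a$ and $a(x_n')\to\bar a$.

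*Step 1: approximation from $D$.* Let $d_n(t)=d_{\Gamma(t)}(x_n(t))$. Applying (A) to $\min\{1,d_{\Gamma(t)}(u)\}$ shows that $d_n\to0$ in measure. For fixed $z_0\in D$ and $R>0$,

$$
d_n\le(|x_n|-R)_++\min\{d_n,R+|z_0|\}.
$$

The last term tends to zero in $L^p$ by dominated convergence. By (B), there are $z_n\in D$ with $\int(|x_n-z_n|^p-d_n^p)\,dm\le1/n$. The integrand is nonnegative, so $z_n-x_n\to0$ in measure. Using (4.2), we obtain

$$
\limsup_n\|x_n-z_n\|\le\rho(\{x_n:n\ge1\}),\qquad a(z_n)\to\bar a.\tag{4.3}
$$

*Step 2: $\bar a$ lies in the relative interior of $a(D)$.* The set $a(D)$ is convex, by (C) applied to $\varphi(\cdot,z)-\varphi(\cdot,z')$ for $z,z'\in D$. By (4.3), its closure contains $\bar a$.

If the claim fails, there is a linear functional $\ell$ on $\mathbb R^k$ that is not constant on $a(D)$ and satisfies $\ell(\bar a)\le\ell(a(z))$ for all $z\in D$. Put $\psi_*(t)=\inf_{u\in\Gamma(t)}\ell\varphi(t,u)$. By (B),

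$$
\int_T\int_{E_0}\ell\varphi(t,u)\,d\nu_t\,dm\le\inf_{z\in D}\ell(a(z))=\int_T\psi_*\,dm.
$$

Thus $\psi_*$ is integrable and, for almost every $t$, the function $\ell\varphi(t,\cdot)$ equals $\psi_*(t)$ almost everywhere for $\nu_t$. By continuity, equality holds on all of $\Gamma(t)$. Then $\ell$ is constant on $a(D)$, a contradiction.

*Step 3: correction of the aggregate.* By Step 2, there are $w_1,\dots,w_l\in D$ and $\kappa>0$ such that $\operatorname{co}\{a(w_i)\}$ contains the closed ball of radius $\kappa$ about $\bar a$ in the affine hull of $a(D)$.

Let $r_n=|a(z_n)-\bar a|$. If $r_n=0$, put $\bar z_n=z_n$. Otherwise, express $\bar a+\kappa(\bar a-a(z_n))/r_n$ as a convex combination of the $a(w_i)$. This gives $\theta_{ni}\ge0$ with

$$
\bar a=a(z_n)+\sum_i\theta_{ni}\big(a(w_i)-a(z_n)\big),\qquad\sum_i\theta_{ni}=\frac{r_n}{\kappa+r_n}.
$$

Apply (C), with these weights, to the function whose components are $\varphi(\cdot,w_i)-\varphi(\cdot,z_n)$ and $|w_i-z_n|^p$, $1\le i\le l$. Let $\bar z_n$ equal $w_i$ on the resulting set $B_i$, and $z_n$ elsewhere. Since $\{z_n\}$ is bounded,

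$$
\bar z_n\in D,\qquad a(\bar z_n)=\bar a,\qquad\|\bar z_n-z_n\|^p=\sum_i\theta_{ni}\|w_i-z_n\|^p\to0.
$$

In view of (4.3), it remains to show that every $z\in D$ with $a(z)=\bar a$ solves (VQVI). Fix such a $z$.

*Step 4: $z\in S(z)$ and $z\in X_0$.* For each $j$,

$$
\inf_{n\ge j}|x_n(t)-z(t)|=0\quad\text{for almost every }t.
$$

Otherwise, there are $\eta>0$ and a set $A$ of positive measure on which $|x_n-z|\ge\eta$ for all $n\ge j$. Applying (A) to $1_A(t)(\eta-|u-z(t)|)_+$ then contradicts $z(t)\in\operatorname{supp}\nu_t$.

Assign to $t$ the first $n\ge j$ with $|x_n(t)-z(t)|<1/j$. Then reassign the index $j$ to all points whose index exceeds a sufficiently large bound. This produces finite measurable partitions $\{A_{jn}\}_{n\ge j}$ of $T$ such that

$$
z^j=\sum_n1_{A_{jn}}x_n\to z\ \text{ in }X,\qquad b^j=\sum_n1_{A_{jn}}a(x_n)\to\bar a\ \text{ in }\mathcal B.\tag{4.4}
$$

The same construction applies to $\{x_n'\}$ and to any subsequence of $\{x_n\}$, since they also generate $\{\nu_t\}$.

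By decomposability, $z^j\in X_1$ and $z^j\in\hat S(z^j,b^j)$. Closedness gives $z\in X_1$ and $z\in\hat S(z,\bar a)=S(z)$. If $(\tilde z^j,\tilde b^j)$ is built in the same way from $\{x_n'\}$, then decomposability and $G\ge0$ give

$$
\int_TG(\tilde z^j,\tilde b^j)\,dm\le\sum_{n\ge j}d_K(g(x_n'))\le\sum_{n\ge j}\epsilon_n.
$$

Letting $j\to\infty$ gives $d_K(g(z))=0$, so $z\in X_0$.

*Step 5: the inequality.* Fix $y\in S(z)$ and put $\zeta=\Phi(z,\bar a,y-z)$. We must show that $\xi(\int_T\zeta\,dm)\ge0$.

We first record a consequence of decomposability. Suppose that $v\in\hat S(w,b)$ and that $(w,b)=(x_n,a(x_n))$ on $A\in\Sigma$. Then $v'=1_Av+1_{T\setminus A}x_n$ satisfies

$$
v'\in S(x_n),\qquad\langle F(x_n),v'-x_n\rangle=\int_A\Phi(w,b,v-w)\,dm.\tag{4.5}
$$

To see this, use on $T\setminus A$ the point $(x_n,a(x_n),x_n)$ of the graph of $\hat S$ and the point $(x_n,a(x_n),0,0)$ of the graph of $\Phi$.

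Suppose that $m$ is purely atomic, and let $A$ be a finite union of atoms. Then $w^n=1_Ax_n+1_{T\setminus A}z\to z$. Choose $v^n\in\hat S(w^n,a(x_n))$ with $v^n\to y$. By (4.5) and (2.1),

$$
\xi\Big(\int_A\Phi(w^n,a(x_n),v^n-w^n)\,dm\Big)\ge-\epsilon_n.
$$

Let $n\to\infty$, and then let $A$ increase to $T$.

In the other cases, let $\lambda_n\in C^{*0}$ be given by Lemma 4.2 for $x_n$. The set $C^{*0}$ is norm bounded and weak\* compact, and $\zeta$ takes almost all its values in a separable subspace $Y_0$. Along a further subsequence, used only for this pair $(z,y)$, the $\lambda_n$ therefore converge pointwise on $Y_0$ to some $\lambda\in C^{*0}$.

Construct (4.4) along this subsequence, and choose $y^j\in\hat S(z^j,b^j)$ with $y^j\to y$. Then $\zeta^j=\Phi(z^j,b^j,y^j-z^j)\to\zeta$ in $L^1(T;Y)$. Apply (4.5) on each $A_{jn}$ and add the resulting inequalities:

$$
\sum_n\int_{A_{jn}}\lambda_n(\zeta^j(t))\,dm\ge-\sum_{n\ge j}\epsilon_n.
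$$

Replacing $\zeta^j$ by $\zeta$ changes the left side by a quantity tending to zero. Only indices $n\ge j$ occur, so $\sum_n1_{A_{jn}}(t)\lambda_n(\zeta(t))\to\lambda(\zeta(t))$ almost everywhere. Dominated convergence gives $\lambda(\int_T\zeta\,dm)\ge0$. Hence $\xi\langle F(z),y-z\rangle\ge0$, and $z\in\bar X$. $\square$

**Theorem 4.4.** *Let Assumption 3 hold and let $\alpha<\infty$. Suppose that*

$$
\lim_{\epsilon\downarrow0}\tau(\Omega(\epsilon))=0,\tag{4.6}
$$

*which is automatic if $\dim E<\infty$ or $\alpha=0$. Put $\rho_0=\lim_{\epsilon\downarrow0}\rho(\Omega(\epsilon))$. Then $\bar X\ne\emptyset$ and $\delta\le\rho_0\le2^{-1/p}\alpha$. Consequently,*

$$
\max\{\mu(\bar X),2^{1/p}\delta\}\le\alpha\le\mu(\bar X)+2\delta.\tag{4.7}
$$

*Moreover, the following identities hold.*

(i) *If $\bar X$ is compact, then $\delta=\rho_0=\lim_{\epsilon\downarrow0}\chi(\Omega(\epsilon))$. If also $p=1$, then $\alpha=2\delta$.*

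(ii) *If $\rho_0=0$, then $\Omega(\epsilon)\to\bar X$ in the Hausdorff distance and $\alpha=\mu(\bar X)$, whether or not $\bar X$ is compact.*

*Proof.* The assertion about (4.6) follows from Lemma 4.1(i). Choose an approximating sequence with $d_{\bar X}(x_n)\to\delta$, and let $H=\{x_n:n\ge1\}$. All but finitely many terms lie in any given $\Omega(\epsilon)$. Hence $H$ is bounded, $\tau(H)=0$, and $\rho(H)\le\rho_0$.

By Lemma 4.1(ii) and Proposition 4.3, $\bar X\ne\emptyset$ and $\delta\le\rho_0$. Lemma 4.1(iii) gives $2^{1/p}\rho_0\le\alpha$. Now (4.7) and (ii) follow from Proposition 2.3. If $\bar X$ is compact, Lemma 4.1(i) and Proposition 2.3 give

$$
\delta\le\rho_0\le\lim_{\epsilon\downarrow0}\chi(\Omega(\epsilon))\le\delta.
$$

The assertion for $p=1$ follows from (4.7). $\square$

*Remark 4.5.* Theorem 4.4 contains Theorems 3.7 and 3.9 of [4]. Given a problem satisfying Assumption 1, make $Y$ a Banach space by Remark 2.2(ii). Let $T$ be one point of mass $1$, $E=X$, and $\varphi=0$. Every set is then decomposable, and $(x,h)\mapsto\langle F(x),h\rangle$ is continuous by the uniform boundedness principle. So Assumption 3 holds, and $\alpha=0$ implies $\delta=0$. For compact $\bar X$, the converse is Proposition 2.3.

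*Example 4.6.* Let $m$ be nonatomic, let $E$ and $Y$ be finite dimensional, and let $X_1$ consist of the functions with values in a compact set $U\subseteq E$. Put

$$
\Phi(x,b,h)(t)=F_0(t,x(t),b(t))h(t),\qquad G(x,b)(t)=G_0(t,x(t),b(t)),
$$

$$
\hat S(x,b)=\{y\in X_1:y(t)\in S_0(x(t),b(t))\text{ a.e.}\}.
$$

Here $\varphi$, $F_0$, and $G_0\ge0$ are bounded Carathéodory maps, and $S_0$ is Hausdorff continuous with nonempty closed values in $U$. Assumption 3 follows from dominated convergence and measurable selection of nearest points. Also, $\rho_0=0$.

Thus every approximately solvable problem of this form is solvable and satisfies $\delta=0$ and $\alpha=\mu(\bar X)$. No monotonicity, convexity, or condition on $\bar X$ is needed.

The next example shows that both constants in (4.7) are attained for every $p$.

*Example 4.7.* Let $T=(0,1)$ with Lebesgue measure, $E=Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, $X_1=X$, and $K=Z$. For $n\ge0$, put $A_n=(2^{-n-1},2^{-n})$ and $v_n=m(A_n)^{-1/p}1_{A_n}$. For $n\ge1$, choose continuous functions $\theta_n:\mathbb R\to[0,1]$ with disjoint supports in $(0,\infty)$ and $\theta_n(1/n)=1$. Set

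$$
a(x)=2\int_{A_0}\min\{1,|x|\}\,dt,\qquad\langle F(x),h\rangle=2\int_{A_0}h\,dt.
$$

Fix $\sigma\in\{0,1\}$, and let $\hat S(x,b)$ consist of the $y\in X$ with

$$
0\le y\le1\ \text{ on }A_0,\qquad-\sigma\theta_n(b)v_n\le y\le\theta_n(b)v_n\ \text{ on }A_n\quad(n\ge1).
$$

Assumption 3 holds. For lower semicontinuity, project $y$ pointwise onto these intervals and use dominated convergence.

We have $\Omega(\epsilon)=\{x:x\in S(x),\ a(x)\le\epsilon\}$ and $\bar X=\{0\}$. Each $x\in\Omega(\epsilon)$ satisfies $\|1_{A_0}x\|^p\le\epsilon$ and $\|1_{T\setminus A_0}x\|\le1$. Since $n^{-1}1_{A_0}+v_n\in\Omega(1/n)$, we get $\delta=1$.

(i) Let $\sigma=0$. Two nonnegative functions in the unit ball are at distance at most $2^{1/p}$. Together with (4.7), this gives $\alpha=2^{1/p}$.

(ii) Let $\sigma=1$. Then $\Omega(1/n)$ contains $n^{-1}1_{A_0}+v_n\operatorname{sign}P$ for every nonzero polynomial $P$. The map $P\mapsto v_n\operatorname{sign}P$ is odd and continuous on the unit sphere of each finite dimensional space of polynomials. By the Lusternik-Schnirelmann-Borsuk theorem, every finite closed cover of $\Omega(1/n)$ has a member of diameter at least $2$. Hence $\alpha=2$.

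Finally, neither the growth condition (4.1) nor the finiteness of $k$ can be omitted.

*Example 4.8.* Let $T=(0,1)$, $E=\mathbb R^2$, and write $x=(x^1,x^2)$. Take $F=0$, $S\equiv X_1$, $Z=\mathbb R$, $K=\{0\}$, $g(x)=\int G(x,a(x))\,dt$, and $\Omega=\Omega_2$. Let $M>0$.

(i) Let $X_1=X$, $a(x)=\int|x^1|^p\,dt$, and

$$
G(x,b)=\min\{1,|x^1|\}+(b-1)_++|x^2-Mb|^p.
$$

Then $\bar X=\{0\}$, and $x_n=(n^{1/p}1_{(0,1/n)},M)$ is an approximating sequence.

(ii) Let $X_1=\{x:x^1(t)\in\{0,1\}\text{ a.e.}\}$ and $a(x)=(2^{-i}\int t^ix^1(t)\,dt)_{i\ge0}\in\ell^2$. Let $b^*$ be the value of this expression for $x^1\equiv1/2$, and put

$$
G(x,b)=\min\{\|b\|,\|b-b^*\|\}+\big|x^2-M\|b\|/\|b^*\|\big|^p.
$$

Moments determine $x^1$, so $a$ omits the value $b^*$ on $X_1$, and $\bar X=\{0\}$. If $r_n$ are the Rademacher functions, then $x_n=((1+r_n)/2,M)$ is an approximating sequence.

In both cases, every $x\in\Omega_2(\epsilon)$ has $\|x^1\|^p\le1+\epsilon$, and $x^2$ lies within $\epsilon^{1/p}$ of a bounded set of constants. Hence $\alpha\le2$, while $\delta\ge M$ is arbitrarily large. Both problems satisfy Assumption 1, and for $p=2$ they are posed in a Hilbert space.
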